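# The Ising Model on the Ring: Recombination Without Niching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Wegener proved that two GAs with built-in diversity preservation optimize the Ising model on the ring in $O(n)$ generations. Because of spin-flip symmetry, some form of niching has been regarded as necessary for GAs on this problem. Here, it is proved that a polynomial population can take its place. Two GAs without niching and without mutation are analyzed.

The first uses proportional selection and one-point crossover with a decreasing crossover probability, and it draws one fixed bit position at random in each evaluation. With a sufficiently large polynomial population, it succeeds within $O(n\log n)$ generations with high probability.

The second, for even $n$, uses Boltzmann selection of increasing strength and two-point crossover at two opposite edges, drawn at random once per generation. For $n^{3/4}\le T\le n$, population size $n^{O(n/T)}$ suffices for success within $T$ generations with high probability. Size $n^{\Omega(n/T)}$ is necessary for every randomly initialized, mutation-free GA with this crossover, whatever its selection. The known bounds on the number of fitness evaluations are not improved.

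**Keywords:** Ising model, niching, population size, infinite population model, run time analysis

## 1 Introduction

Recombination can assemble building blocks only if the population still contains blocks that fit together. When equally good blocks compete, random fluctuations favor one of them, and selection may amplify its lead. Niching methods are designed to prevent this.

The standard example is the Ising model on the ring, see Naudts and Naudts [9]. Edge $k$ joins the sites $k$ and $k+1$ modulo $n$. It is a *border* of $x\in\{0,1\}^n$ if $x_k\ne x_{k+1}$. With $b(x)$ denoting the number of borders, the fitness is $f(x)=n-b(x)$, and the optima are $0^n$ and $1^n$. Van Hoyweghen [16] and van Hoyweghen, Goldberg, and Naudts [17] concluded that the symmetry between the two colors defeats unspecialized GAs and makes niching necessary.

Fischer and Wegener [6] showed that mutation alone needs only $O(n^3)$ expected fitness evaluations, which can be arranged in $O(n^2\log n)$ generations. With recombination, they obtained $O(n^2)$ evaluations and $O(n)$ generations. One of their GAs, a variant of GIGA, keeps a complementary pair, and the other uses fitness sharing. They did not expect such bounds for unspecialized GAs. Later positive results on related coloring problems use fitness sharing (Sudholt [14], see also the survey [15]) or problem-specific operators (Gasse et al. [7]). We ask what selection and recombination achieve on their own. Our GAs use no distances between individuals, no spatial structure, and no competition between a child and its own parents.

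Our approach is to show that the population stays close to the infinite population model. For fixed $n$ and fixed time, convergence to this model is classical (Nix and Vose [11], Baake and Herms [2]). General quantitative bounds with selection, such as that of Borghi [4], grow exponentially with time, and general quadratic systems are PSPACE-hard to simulate (Arora, Rabani, and Vazirani [1]). Much better bounds are known without selection (Rabani, Rabinovich, and Sinclair [13], Caputo and Parisi [5]). Baake and Baake [3] solved the infinite model with one-point crossover for additive fitness. Prügel-Bennett and Shapiro [12] studied Boltzmann selection on spin chains by cumulant approximations.

Two ideas are borrowed. Deducing a finite-population bound from the stability of the limit dynamics is a known strategy, see Mischler and Mouhot [8]. Comparing the selection on a segment with the rate at which it is cut is a familiar heuristic, see Neher, Kessinger, and Shraiman [10]. Our contribution is a proof that, for the two GAs below, perturbations grow only polynomially over the whole run. This includes the perturbations that break the spin-flip symmetry.

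Section 2 provides the tools. In Section 3, we prove a bound of $O(n\log n)$ generations for a steady-state GA with independent one-point crossovers. It opens the ring by drawing one bit afresh in each evaluation. Section 4 treats the closed ring for even $n$. There, all matings of a generation use the same two opposite cut points, and $\alpha n$ generations suffice for every constant $\alpha>0$ with a polynomial population. Section 5 shows that, for this crossover and without mutation, the exponent of the population size has the optimal order. Section 6 compares the results with those of [6].

## 2 Populations as Perturbed Ising Distributions

Throughout, $n$ is sufficiently large. A population is identified with its empirical distribution. *Measures* may be signed. We write $\delta(g)=\sum_x\delta(x)g(x)$ and call $\delta(1)$ the *mass* of $\delta$. An *arc* is a set of consecutive sites, regarded as a path, and $\delta_I$ is the marginal of $\delta$ on the arc $I$.

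A polynomial population is far from the uniform distribution in the $\ell_1$-norm, so we need a weaker norm. A *test function* on the ring or on an arc is a product of factors with values in $[-1,1]$, each depending on one site or on the two ends of one edge. Let
$$\|\delta\|:=\max\{|\delta(g)| : g\text{ is a test function}\}\le\|\delta\|_1 .$$

**Lemma 1.**

*(a) Multiplying by a test function and taking the marginal on an arc do not increase the norm.*

*(b) Let $\lambda$ be a measure on an arc $I$, and let $J\subseteq I$ be an arc or empty. Keep $x_J$ and draw bits outside $J$ from a signed kernel $Q(\cdot\mid x)$ with $\|Q(\cdot\mid x)\|_1\le c$. If $Q$ depends only on the two end bits of $I$, the resulting measure has norm at most $4c\|\lambda\|$. If $Q$ does not depend on $x$, the bound is $c\|\lambda\|$.*

*(c) For complementary arcs $A$ and $B$, $\|\delta_A\otimes\delta'_B\|\le4\|\delta_A\|\,\|\delta'_B\|$.*

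*(d) The maximum defining the norm is attained in a fixed set of at most $16^n$ test functions.*

*Proof.* Part (a) follows from the definition. For (b), fix the new bits and, in the first case, the two end bits of $I$. A test function, multiplied by the indicator of these end bits, becomes a test function on $I$. For (c), fix the two end bits of $B$. Then a test function splits into test functions on $A$ and $B$. For (d), merge the factors into one per edge. The value $\delta(g)$ is affine in each of the at most $4n$ values of these factors, so they can be taken from $\{-1,1\}$. □

The *Ising distribution* with odds $o_k\in(0,1]$ gives $x$ a probability proportional to the product of $o_k$ over its borders. Put
$$\sigma_i=(-1)^{x_i},\qquad \tau_k=\frac{1-o_k}{1+o_k}.$$
Then this probability is proportional to $\prod_k(1+\tau_k\sigma_k\sigma_{k+1})$.

For an Ising distribution $\pi$, let $\pi^I$ be the Ising distribution on the path $I$ with the same odds. Under $\pi^I$, the first bit is uniform and the borders are independent. Moreover, $\sigma_i\sigma_j$ has mean $\tau(i,j)$, the product of the $\tau_k$ between $i$ and $j$. If $\pi$ lives on the ring and $I$ has the ends $i,j$, summing over the outside spins gives
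$$\pi_I=\pi^I\cdot\frac{1+\tau_{\rm out}\,\sigma_i\sigma_j}{1+\tau_{\rm all}}.\tag{1}$$
Here, $\tau_{\rm out}$ is the product of the $\tau_k$ over the edges not inside $I$, and $\tau_{\rm all}$ is the product over all edges.

A measure $\delta=h\pi$ with $h=\sum_jh_j\sigma_j$ is called *linear*. Its *bias* is $\max_i|\delta(\sigma_i)|$. Linear measures describe local preferences for one color. The next lemma bounds their amplification independently of the block lengths.

**Lemma 2.** *Let $\pi$ be an Ising distribution on the ring or on an arc, with all odds at least $o_{\min}$. Let $h\pi$ be linear with bias $\beta$.*

*(a) $\|h\pi\|\le\sum_j|h_j|\le5n\beta/o_{\min}^2$.*

*(b) If all odds are multiplied by $e^{-s}$, $s\ge0$, and $h$ is kept, the new bias is at most $e^{3s}\beta$.*

*Proof.* Let $y_i=\sum_j\tau(i,j)h_j$. On an arc, $y_i=\pi(h\sigma_i)$. On the ring, extend $h$ and $\tau$ periodically and sum over all $j\in\mathbb Z$. By (1) and a geometric series,
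$$\pi(h\sigma_i)=y_i\cdot\frac{1-\tau_{\rm all}}{1+\tau_{\rm all}}.$$
The last factor is at least $o_{\min}$ and decreases with $s$. Hence, it suffices to consider $y:=\max_i|y_i|$.

For $H_k:=\sum_{j>k}\tau(k+1,j)h_j$, we have
$$y_{k+1}-\tau_ky_k=(1-\tau_k^2)H_k .$$
Since $1-\tau_k^2\ge o_k$, this gives $|H_k|\le2y/o_{\min}$. Now $y_j$ is the sum of $h_j$, $\tau_jH_j$, and the corresponding term from the left. Thus $|h_j|\le5y/o_{\min}$, which proves (a).

For (b), we use $d\tau_k/ds=(1-\tau_k^2)/2$. The edges to the right of $i$ contribute
$$\frac12\sum_{k\ge i}\tau(i,k)(1-\tau_k^2)H_k=\frac12\sum_{k\ge i}\bigl(\tau(i,k)\,y_{k+1}-\tau(i,k+1)\,y_k\bigr)$$
to $dy_i/ds$. In the last sum, $y_i$ has the coefficient $-\tau_i$. For $j>i$, the coefficient of $y_j$ is $\tau(i,j-1)-\tau(i,j+1)\ge0$, where $\tau(i,\cdot)=0$ beyond the end of an arc. These coefficients telescope to at most 2. The left side is symmetric, so $|dy_i/ds|\le3y$. □

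## 3 The Run Time of a Steady-State GA with One-Point Crossover

The following GA stores only $n-1$ bits. The last bit is drawn afresh in each evaluation, so its two edges contribute exactly 1 to the expected fitness. A generation consists of $\mu$ steps. All choices are uniform and independent.

**Algorithm 1** *(Steady-state GA with proportional selection)*

1. Choose $\mu$ individuals from $\{0,1\}^{n-1}$.
2. In step $j=0,1,\dots$, let $t=j/\mu$. Perform (a) with probability $1/2$, perform (b) with probability $\frac38(1-\frac2n)e^{-t/(8n)}$, and otherwise do nothing.
   - (a) Choose an individual $x$ and a bit $y$. With probability $f(xy)/n$, a copy of $x$ replaces a random individual.
   - (b) Choose individuals $x,x'$ and an edge $k\le n-2$. The child $x_1\dots x_kx'_{k+1}\dots x'_{n-1}$ replaces a random individual.

In this section, all measures live on the path $1,\dots,n-1$, and $b$ counts the borders on this path. Put
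$$T=\lceil8n\ln n\rceil,\qquad s=\frac1{2n},\qquad q(t)=\tfrac12e^{-st/4},\qquad\kappa(t)=\tfrac32\,s\,q(t).$$
Each edge is cut with probability $\kappa$ per step, and $\int_0^\infty\kappa\,dt=3$. The expected change of the population $\nu$ in one step is $V_t(\nu)/\mu$, where
$$V_t(\nu)=s\,(\nu(b)-b)\,\nu+\kappa\sum_k(\nu_{\le k}\otimes\nu_{>k}-\nu).$$

Let $\pi$ be the Ising distribution in which each edge is a border with probability $p$. Then $\rho_k:=\pi_{\le k}\otimes\pi_{>k}$ differs from $\pi$ only in that edge $k$ is a border with probability $1/2$. Therefore, the solution $\pi_t$ of $\pi'=V_t(\pi)$ with uniform start is of this form, with
$$p'=-sp(1-p)+\kappa(1/2-p),\qquad p(0)=1/2 .$$
At $p=q$, the right-hand side equals $-sq(1/4+q/2)\le q'$. It is at least $-sp$ for $p\le1/2$. Hence,
$$\tfrac12e^{-st}\le p(t)\le q(t).\tag{2}$$

Let $D_t$ be the derivative of $V_t$ at $\pi_t$, acting on measures of mass 0. Let $U(t,u)$ be the solution operator of $\delta'=D_t\delta$ from time $u$ to time $t$.

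**Lemma 3.** *There is a $K=O(n^{27})$ such that $\|U(t,u)\|\le K$ for all $0\le u\le t\le T$.*

*Proof.* It is convenient to allow nonzero mass. Define
$$\hat D\omega=s(\pi(b)-b)\omega+\kappa\sum_k\bigl(\omega_{\le k}\otimes\pi_{>k}+\pi_{\le k}\otimes\omega_{>k}-\omega(1)\rho_k-\omega\bigr).$$
Then $\hat D\pi=\pi'$, and $D\delta=\hat D\delta-(\hat D\delta)(1)\pi$ if $\delta$ has mass 0. So if $\omega'=\hat D\omega$, then $\delta=\omega-\omega(1)\pi$ solves $\delta'=D\delta$, and $\|\delta\|\le2\|\omega\|$. It suffices to bound $\omega_t$ when $\|\omega_u\|\le1$.

*Linear measures.* For a linear $h\pi$,
$$\hat D(h\pi)-h\pi'=\kappa\sum_k\bigl(E_\pi[h\mid x_{\le k}]+E_\pi[h\mid x_{>k}]-h\bigr)\rho_k .$$
The bracket is a linear combination of $\sigma_k$ and $\sigma_{k+1}$. If $a,a'$ are the ends of edge $k$ and $\tau=1-2p$, then
$$\sigma_a\rho_k=\frac{\sigma_a-\tau\sigma_{a'}}{1-\tau^2}\,\pi .$$
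Hence, linear measures stay linear. The crossover terms of $\hat D(h\pi)$ vanish on each $\sigma_i$. The selection term is the infinitesimal form of the operation in Lemma 2(b). Thus the bias grows at a relative rate of at most $3s$.

*Local measures.* Let $\lambda$ be a measure on an arc $I$ with $d\ge1$ edges, and let $b_I$ count the borders inside $I$. Let $[\lambda]$ be the extension of $\lambda$ by independent borders of probability $p(t)$. By Lemma 1(b), $\|[\lambda]\|\le4\|\lambda\|$. For fixed $\lambda$, we claim that
$$\begin{aligned}\hat D[\lambda]-\partial_t[\lambda]={}&\bigl[(spd-\kappa d-sb_I)\lambda\bigr]\\&+\kappa\sum_{k\text{ inside }I}\bigl([\lambda_{\le k}\otimes{\rm unif}]+[{\rm unif}\otimes\lambda_{>k}]-\lambda(1)\rho_k\bigr)\\&+\kappa\sum_{k\text{ not inside }I}\tau^{|a-i|}\lambda(\sigma_i)\,\sigma_a\rho_k .\end{aligned}\tag{3}$$
Here, unif is a uniform bit on the other side of edge $k$. In the last line, $i$ is the end of $I$ facing $k$, and $a$ is the end of $k$ farther from $I$.

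The terms for edges inside $I$ are read off from the definition of $\hat D$. Now let $k$ lie to the right of $I$, the other case being symmetric. The selection term of this edge and $\kappa([\lambda]_{\le k}\otimes\pi_{>k}-[\lambda])$ together form its contribution to $\partial_t[\lambda]$. The remaining terms give the last line of (3), because
$$[\lambda]_{>k}=\bigl(\lambda(1)+\tau^{k+1-i}\lambda(\sigma_i)\sigma_{k+1}\bigr)\pi_{>k}.$$

*The decomposition.* By (3), we can write $\omega_t$ as $\sum_I[\lambda_I]$ plus a linear measure. Initially, only the whole path has a nonzero $\lambda_I$. The first line of (3) governs $\lambda_I$ itself, the second feeds the measures on subarcs, and the third feeds the linear part.

The function $e^{-cb_I}$ is a test function for $c\ge0$. So the first line changes $\|\lambda_I\|$ at a relative rate of at most $(sp-\kappa)d\le-\kappa d/3$, where we used (2). The $r$-th edge of $I$ feeds three arcs with $r$, $d-r+1$, and 1 edges. Each receives norm at a rate of at most $\kappa\|\lambda_I\|$.

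Consider the potential $W=\sum_Id_I^5\|\lambda_I\|$, where $d_I$ is the number of edges of $I$. Since $\sum_{r\le d}r^5\le d^6/6+d^5$, its upper right derivative is at most
$$\kappa\sum_I\|\lambda_I\|\Bigl(-\frac{d_I^6}3+2\sum_{r\le d_I}r^5+d_I\Bigr)\le3\kappa W .$$
Therefore, $W\le e^9n^5$ at all times.

The linear part receives bias at a rate of at most $\kappa nW$. Its bias is thus $O(n^6e^{3sT})=O(n^{18})$. By (2), all odds are $\Omega(n^{-4})$, and Lemma 2(a) bounds its norm by $O(n^{27})$. □

**Theorem 1.** *If $\mu\ge n^{120}$, Algorithm 1 evaluates both optima of the Ising model on the ring within $\lceil8n\ln n\rceil$ generations with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $\nu_j$ be the population before step $j$. Put $\delta_j=\nu_j-\pi_{j/\mu}$ and $\xi_j=\nu_{j+1}-E[\nu_{j+1}\mid\nu_j]$, so that $\|\xi_j\|\le4/\mu$. By Lemma 1,
$$\|V_t(\pi_t+\delta)-V_t(\pi_t)-D_t\delta\|=\Bigl\|s\,\delta(b)\,\delta+\kappa\sum_k\delta_{\le k}\otimes\delta_{>k}\Bigr\|\le2\|\delta\|^2 .$$
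Since $sn$ and $\kappa n$ are at most 1, the norms of $D_t$, $\partial_tD_t$, and $\pi_t''$ are $O(1)$. Hence,
$$\delta_{j+1}=U\Bigl(\frac{j+1}\mu,\frac j\mu\Bigr)\delta_j+\xi_j+r_j,\qquad\|r_j\|\le\frac{2\|\delta_j\|^2}\mu+O(\mu^{-2}),$$
and all terms have mass 0.

Unroll this recursion up to a step $N\le\mu T$ and evaluate it on a test function. The measure $\delta_0$ is a sum of $\mu$ independent centered terms. So the contributions of $\delta_0$ and the $\xi_j$ form a martingale with at most $\mu(T+1)$ increments, each bounded by $4K/\mu$.

Let $\eta=1/(16KT)$. By Azuma's inequality, the final value of this martingale exceeds $\eta$ in absolute value with probability at most
$$2\exp\Bigl(-\frac{\eta^2\mu}{32K^2(T+1)}\Bigr)\le2\exp(-\mu/n^{112}).$$
We take a union bound over $N$ and the test functions of Lemma 1(d). Outside an event of probability $e^{-\Omega(n)}$, induction on $N$ gives
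$$\|\delta_N\|\le\eta+KT\bigl(8\eta^2+O(1/\mu)\bigr)\le2\eta .$$

In the last generation, (2) gives $p\le(1+o(1))/(2n)$, so $\pi_t(0^{n-1})\ge1/4-o(1)$. The indicator of $0^{n-1}$ is a test function. As long as $\|\delta_j\|\le2\eta$, each step of this generation therefore evaluates $0^n$ with probability at least $1/20$. The same holds for $1^n$. □

The proof also applies to the Ising model on the path, where no random bit is needed, because an additive constant in the fitness does not change $V_t$.

## 4 The Run Time of a Generational GA with Two-Point Crossover

We now keep the ring closed and remove the logarithmic factor. Let $n$ be even. For a given number $T$ of generations, put
$$m_t=T-t,\qquad s_t=2\ln(m_t/m_{t+1}).$$

**Algorithm 2** *(Generational GA with Boltzmann selection and common cut points)*

1. Choose $\mu$ individuals from $\{0,1\}^n$ independently and uniformly.
2. For $t=0,\dots,T-2$:
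   - (a) Choose a pair of opposite edges uniformly at random. It cuts the ring into halves $A$ and $B$.
   - (b) Replace the population by $\mu$ independent children. For each child, draw two parents independently with probabilities proportional to $e^{s_tf}$. The child agrees with the first parent on $A$ and with the second on $B$.

**Theorem 2.** *There is a constant $C$ with the following property. If $n$ is even, $n^{3/4}\le T\le n$, and $\mu\ge n^{Cn/T}$, then Algorithm 2 produces both optima with probability $1-O(1/n)$.*

For the proof, let $C_1\ge384$ be a large constant and put
$$\gamma=n/T,\qquad M=\lceil C_1\gamma\ln n\rceil,\qquad t^*=T-M,\qquad\varepsilon=e^{-M/80}.$$
For large $n$, we have $M\le T/2$ and $\gamma^2M\le n$. Only generations $t\le t^*$ are considered. Constants in $O$-terms do not depend on $C_1$. Hence, $C_1$ can be chosen such that $\varepsilon$ is smaller than any of the bounds $n^{-O(\gamma)}$ required below.

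With the test function $w=e^{-s_tb}$, selection maps the population $\nu$ to $S\nu=w\nu/\nu(w)$. Each child has the distribution
$$\Phi_t(\nu)=(S\nu)_A\otimes(S\nu)_B .$$

We compare the population with the Ising distribution $\pi_t$ whose odds are $o_{t,k}=(m_t/m_u)^2$. Here, $u-1$ is the last generation before $t$ that cut edge $k$, and $u=0$ if there is none. Then $\pi_0$ is uniform, and $\tilde\pi:=S\pi_t$ has the odds $\tilde o_k=(m_{t+1}/m_u)^2$, with corresponding values $\tilde\tau_k\ge\tau_k$. Moreover,
$$\pi_{t+1}=\tilde\pi^A\otimes\tilde\pi^B .$$

Let $o_t(I)$ be the sum of the odds inside $I$. Since $\sum_{j\ge m}(m/j)^2\le2m$, the sum of all odds is at most $n(m_t/T)^2+4m_t\le5\gamma m_t$. We also have $s_t\le4/m_t$ and $(1+o)/(1+e^{-s}o)\le e^{so}$. Consequently,
$$\pi_t(w)=\frac{1+\tilde\tau_{\rm all}}{1+\tau_{\rm all}}\prod_k\frac{1+\tilde o_k}{1+o_{t,k}}\ge e^{-20\gamma}.\tag{4}$$

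**Lemma 4.** *With probability $1-O(1/n)$, the cuts have the following properties.*

*(a) In each generation $t\le t^*$, the product of $\tilde\tau_k$ over any $n/16$ or more consecutive edges is at most $\varepsilon$.*

*(b) Among any $R:=\lceil5\ln n\rceil$ consecutive generations before $t^*$, there is a generation $v$ such that the cuts of $v$ and $v+1$ divide the ring into arcs of at most $3n/8$ sites.*

*(c) For a site $i$ and $u<t$, let $I_t$ be the arc containing $i$ in the partition given by the cuts of generations $u,\dots,t-1$. For all $i$ and $u$,*
$$\sum_{t=u+1}^{t^*}s_t\,o_t(I_t)=O(\gamma\ln n).$$

*Proof.* (a) Let $m=m_t$ and fix $\lceil n/16\rceil$ consecutive edges. It suffices that $m/32$ of them have $\tilde o_k\ge1/5$, since then the product is at most $(2/3)^{m/32}\le\varepsilon$. If $t<m$, all edges have this property.

Otherwise, $m\le n/2$, and every edge cut in the last $m$ generations has it. While fewer than $m/32$ of the fixed edges have been cut in this period, a new one is cut with probability at least $1/16$. By Chernoff's bound, the failure probability is at most $e^{-m/128}\le n^{-3}$. There are at most $n^2$ choices of the generation and the edges.

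(b) The offsets between successive cuts are independent and uniform. Each is suitable with probability at least $1/3$, and $(2/3)^R\le n^{-2}$.

(c) Fix $u$ and an arc $I$ with $d<n/2$ edges. Edges that were never cut contribute at most $\gamma m_ud/n$ to $o_u(I)$. The others contribute at most
$$X=\sum_{v<u}\mathbf 1[\text{generation }v\text{ cuts an edge inside }I]\,(m_u/m_{v+1})^2 .$$
The summands are independent and lie in $[0,1]$. Hence, $E[e^X]\le e^{2E[X]}$, where $E[X]\le4m_ud/n$. By Markov's inequality and a union bound, with probability $1-O(1/n)$,
$$o_u(I)\le9\gamma m_ud/n+4\ln n\quad\text{for all such $u$ and $I$.}\tag{5}$$

Let $r_t$ be the number of edges of $I_t$ clockwise from $i$. Each is cut with probability $2/n$, and these events are disjoint. Therefore,
$$E[r_{t+1}+1\mid\text{past}]=(r_t+1)(1-r_t/n).$$
So $(r_t+1)\exp(\sum_{u<v<t}r_v/n)$ is a supermartingale starting at a value of at most $n$. It follows that $\sum_tr_t\le4n\ln n$ with probability at least $1-n^{-3}$. We take a union bound over $i$, $u$, and both directions. Then the arcs $I_t$ have at most $8n\ln n$ edges in total.

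The edges inside $I_t$ were not cut in generations $u,\dots,t-1$. Hence,
$$s_to_t(I_t)=s_t(m_t/m_u)^2o_u(I_t)\le4\,o_u(I_t)/m_u .$$
Inserting (5) and summing over at most $m_u$ values of $t$ proves (c). □

From now on, we fix cuts with these properties. For a measure $\delta$, put $\tilde\delta=w\delta/\pi_t(w)$ and $\delta^\circ=\tilde\delta-\tilde\delta(1)\tilde\pi$. Then
$$S(\pi_t+\delta)=\tilde\pi+\frac{\delta^\circ}{1+\tilde\delta(1)},$$
so the derivative of $\Phi_t$ at $\pi_t$ is
$$L_t\delta=\delta^\circ_A\otimes\tilde\pi_B+\tilde\pi_A\otimes\delta^\circ_B .$$
Every $L_t\delta$ has mass 0, and $L_t\pi_t=0$. By (4) and Lemma 1, $\|L_t\|\le e^{O(\gamma)}$. For $\|\delta\|\le e^{-20\gamma}/2$, we also get
$$\|\Phi_t(\pi_t+\delta)-\Phi_t(\pi_t)-L_t\delta\|\le e^{O(\gamma)}\|\delta\|^2 .\tag{6}$$

Multiplying the bounds on $\|L_t\|$ gives only $e^{O(n)}$ for the whole run. The next lemma uses the fact that crossover breaks a perturbation into short pieces, on which selection has little effect.

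**Lemma 5.** *There is a $K=n^{O(\gamma)}$ such that $\|L_{t-1}\cdots L_u\|\le K$ for all $u\le t\le t^*$.*

*Proof.* At time $t$, call $\delta$ a *piece* on the arc $I$ if $\delta/\pi_t$ depends only on $x_I$. Its *size* is $\|\delta_I\|$. By Lemma 1(b), its norm is at most four times its size.

*Claim 1.* Let $\delta$ be a piece on $I$, where $|I|\le n/2$ and $|I\cap A|,|I\cap B|\le3n/8$. Then, for some $z\le(1+O(\varepsilon))e^{s_to_t(I)}\|\delta_I\|$, the measure $L_t\delta$ is the sum of

- one piece of size at most $z$ on each nonempty arc among $I\cap A$ and $I\cap B$,
- a linear measure of bias at most $z$,
- a multiple of $\pi_{t+1}$, and
- an error of norm $O(\varepsilon z)$.

The density of $\tilde\delta$ with respect to $\tilde\pi$ equals that of $\delta$ with respect to $\pi_t$. So $\lambda:=\tilde\delta_I$ equals $\delta_I$ times $\tilde\pi_I/(\pi_t)_I$. By (1), this ratio is the product of a test function, a constant of at most $e^{s_to_t(I)}$, and a function $1+O(\varepsilon)$ of the two end bits. Thus we can take $z=\|\lambda\|$. Now
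$$L_t\delta=\tilde\delta_A\otimes\tilde\pi_B+\tilde\pi_A\otimes\tilde\delta_B-2\lambda(1)\,\tilde\pi_A\otimes\tilde\pi_B .$$
By (1), the last term is a multiple of $\pi_{t+1}$ up to an error $O(\varepsilon z)$. By symmetry, it remains to treat the first term.

Let $J=I\cap A$. The first term arises from $\lambda$ by keeping $x_J$, drawing $x_{A\setminus J}$ from $\tilde\pi(\cdot\mid x_I)$, and drawing $x_B$ independently from $\tilde\pi_B$. The set $B\setminus I$ has at least $n/8$ sites and consists of at most two arcs. So $I\cup A$ lies in an arc $G$ that omits at least $n/16$ sites.

We replace $\tilde\pi(\cdot\mid x_I)$ by $\tilde\pi^G(\cdot\mid x_I)$ and $\tilde\pi_B$ by $\tilde\pi^B$. By (1) and Lemma 4(a), the kernel changes by $O(\varepsilon)$ in the $\ell_1$-norm. Both kernels depend only on the end bits of $I$, so Lemma 1(b) bounds the error by $O(\varepsilon z)$.

If $J\ne\emptyset$, the Markov property shows that the result is $\lambda_J$ extended by $\pi_{t+1}(\cdot\mid x_J)$. This is a piece on $J$ of size at most $z$. If $J=\emptyset$, let $i$ and $a$ be the ends of $I$ and $A$ that face each other in $G$. Then the result is
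$$\bigl(\lambda(1)+\tilde\tau(i,a)\lambda(\sigma_i)\sigma_a\bigr)\pi_{t+1}.$$
This proves Claim 1.

*Claim 2.* If $\delta=h\pi_t$ is linear with bias $\beta$, then $L_t\delta$ is the sum of a linear measure of bias at most $(e^{3s_t}+O(\varepsilon n^5))\beta$ and an error of norm $O(\varepsilon n^5\beta)$.

Here, $\tilde\delta=h\tilde\pi$ has mass 0 and, by Lemma 2(b), bias at most $e^{3s_t}\beta$. The measure $L_t\delta$ takes the same values on the $\sigma_i$ as $\tilde\delta$. It equals $h'\cdot(\tilde\pi_A\otimes\tilde\pi_B)$, where
$$h'=E_{\tilde\pi}[h\mid x_A]+E_{\tilde\pi}[h\mid x_B].$$
For $j\in B$, the function $E_{\tilde\pi}[\sigma_j\mid x_A]$ is an odd function of the two end spins of $A$ and hence linear in them. The same holds with $A$ and $B$ exchanged, so $h'$ is linear. All odds are at least $n^{-2}$, and Lemma 2(a) gives $|h'|\le10n^5\beta$. Replacing $\tilde\pi_A\otimes\tilde\pi_B$ by $\pi_{t+1}$ proves Claim 2.

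Now let $\|\delta\|\le1$. If $t-u\le R$, the bound $\|L_t\|\le e^{O(\gamma)}$ suffices. Otherwise, choose $v$ with $u\le v<u+R$ according to Lemma 4(b). By the definition of $L_v$ and (1), the measure $L_v\cdots L_u\delta$ consists of two pieces of size $n^{O(\gamma)}$ on the halves of generation $v$, and an error of norm $\varepsilon n^{O(\gamma)}$.

We apply the two claims in each later generation. Multiples of the current $\pi$ are annihilated by the next operator, and errors are set aside. The hypothesis of Claim 1 always holds by the choice of $v$.

At each time, there is one piece for each arc between the cuts made from generation $v$ on. Assume $\varepsilon\le n^{-7}$. By Lemma 4(c), all pieces have size $n^{O(\gamma)}$. The linear part receives at most $n$ contributions per generation. Afterwards, each is amplified by at most $2\prod_je^{3s_j}\le2n^6$. By Lemma 2(a), there is thus a $K_0=n^{O(\gamma)}$ such that the pieces and the linear part always have total norm at most $K_0$, and the error set aside in each generation has norm at most $\varepsilon K_0$. We choose $K_0$ large enough to cover the case $t-u\le R$ as well.

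Let $K$ be the largest of the operator norms in the lemma. The errors contribute at most $n\varepsilon K_0K$ at time $t$. Since the total has mass 0, the final multiple of $\pi_t$ is bounded by the norm of the other terms. Hence,
$$K\le2K_0+2n\varepsilon K_0K .$$
For large $C_1$, we have $4n\varepsilon K_0\le1$ and therefore $K\le4K_0$. □

One difficulty remains. The approximation of the ring by paths has an error, and the optimum must appear before this error becomes harmful.

*Proof of Theorem 2.* Let $\theta_t$ be the product of $\tilde\tau_k$ over $n/2$ consecutive edges in generation $t$. Opposite edges have equal odds, so the choice of the edges does not matter. By (1),
$$\|\Phi_t(\pi_t)-\pi_{t+1}\|=O(\theta_t).$$

Let $\zeta=\max_{t\le t^*}\theta_t$. We claim that
$$e^{-5M}\le\zeta\le\varepsilon .$$
The upper bound is Lemma 4(a). For the lower bound, consider generation $t^*$. Each $\tilde o_k$ has the form $((M-1)/j)^2$ with $M\le j\le T$, and each $j<T$ occurs at most once among $n/2$ consecutive edges. We compare with an integral and use $\ln\frac{1+o}{1-o}\le3o$ for $o\le1/4$. This gives
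$$-\ln\theta_{t^*}\le(M-1)\int_1^\infty\ln\frac{x^2+1}{x^2-1}\,dx+\frac{3n}2\Bigl(\frac MT\Bigr)^2\le3M+2M .$$

Let $\nu_t$ be the population at time $t$, and choose $C$ such that $\mu\ge n^2e^{10M}$. By Hoeffding's inequality and Lemma 1(d), with probability $1-e^{-\Omega(n)}$, the measure $\nu_0-\pi_0$ and all measures $\nu_{t+1}-\Phi_t(\nu_t)$ have norm at most $e^{-5M}\le\zeta$.

On this event, we show by induction that $\delta_t=\nu_t-\pi_t$ satisfies
$$\|\delta_t\|\le n^2K\zeta\qquad(t\le t^*).$$
If this holds up to time $t<t^*$, the right-hand side of (6) is at most $e^{O(\gamma)}n^4K^2\varepsilon\zeta\le\zeta$ at these times, for large $C_1$. Hence, $\|\delta_{j+1}-L_j\delta_j\|=O(\zeta)$ for all $j\le t$. By Lemma 5, $\|\delta_{t+1}\|=O(TK\zeta)\le n^2K\zeta$.

Finally, take a generation with $\theta_t=\zeta$. It is determined by the cuts alone. From (1) and $(1+\tilde o_k)^{-2}\ge\tilde\tau_k$, we get
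$$\tilde\pi(x_A=0)\ge\frac12\prod_{k\text{ inside }A}\frac1{1+\tilde o_k}\ge\frac{\sqrt\zeta}2 .$$
The indicator of this event is a test function. For large $C_1$,
$$\|S\nu_t-\tilde\pi\|\le e^{O(\gamma)}n^2K\zeta\le\sqrt\zeta/4 .$$
So a selected parent is 0 on all of $A$ with probability at least $\sqrt\zeta/4$, and the same holds for $B$. Each child therefore equals $0^n$ with probability at least $\zeta/16$, and likewise for $1^n$. Since $\mu\zeta\ge n^2$, both optima are produced with probability $1-e^{-\Omega(n)}$. Adding the failure probability of Lemma 4 finishes the proof. □

## 5 A Lower Bound on the Population Size

The exponent $n/T$ in Theorem 2 cannot be reduced by a better selection method, even one that uses niching. Consider any algorithm that starts with $\mu$ independent uniform individuals and uses no mutation. In each generation, one pair of opposite edges is drawn independently and uniformly. The algorithm may then perform any number of crossovers at these edges, between any individuals created so far.

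**Theorem 3.** *Let $n$ be even, $n^{3/4}\le T\le n$, and $\mu\le n^{n/(6T)}$. Every such algorithm finds an optimum within $T$ generations only with probability $o(1)$.*

*Proof.* Let $\gamma=n/T$ and $\ell=\lfloor(\gamma\ln n)/4\rfloor$. Among $n/2$ consecutive edges, choose $\lfloor n/(2\ell)\rfloor\ge n^{3/4}/\ln n$ disjoint groups of $\ell$ consecutive edges. Each group remains uncut with probability
$$(1-2\ell/n)^T\ge n^{-1/2-o(1)}.$$
Two groups both remain uncut with probability $(1-4\ell/n)^T\le(1-2\ell/n)^{2T}$. By Chebyshev's inequality, some group remains uncut with probability $1-o(1)$.

Take the first such group, which is independent of the initial population. On its $\ell+1$ sites, every individual ever created agrees with an initial individual. The probability that some initial individual is monochromatic there is at most
$$\mu2^{-\ell}\le2n^{\gamma(1/6-(\ln2)/4)}=o(1).\qquad\square$$

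Theorems 2 and 3 show that, in this class of algorithms and this range of $T$, the smallest sufficient population size is $n^{\Theta(n/T)}$. For $\mu=n^c$ with a sufficiently large constant $c$, the optimal number of generations is $\Theta(n/c)$. Boltzmann selection without niching attains it.

## 6 A Comparison with the Specialized GAs

In generations, Algorithm 2 matches the $O(n)$ bounds that Fischer and Wegener [6] obtained with enforced diversity. Its leading constant can be made arbitrarily small by enlarging the polynomial population. This is impossible for their version of GIGA, however many offspring it produces. That algorithm starts with about $n/2$ borders and removes at most two per generation.

In fitness evaluations, the algorithms of [6] have far better bounds. We have not optimized the exponents of our population sizes, and the theorems say nothing about populations of the sizes used in experiments. Our bounds hold with high probability rather than in expectation, since a GA without mutation can lose an allele forever. Both GAs also rely on a schedule chosen for this problem, under which selection becomes stronger relative to crossover.

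The proofs explain why spin-flip symmetry is not a superpolynomial obstacle. By Lemma 2, a small preference for one color grows at a rate bounded by the selection strength per border, however long the blocks have become. In both algorithms, this strength adds up to only $O(\log n)$ over the run. Sampling errors are therefore amplified polynomially, and a polynomial population keeps them small enough.

## Conclusions

With suitable schedules and polynomial populations, selection and recombination solve the Ising model on the ring without niching. This has been proved for independent one-point crossovers when one bit is drawn afresh in each evaluation, and for two-point crossover at common opposite cut points. In the second case, the trade-off between generations and population size is tight among mutation-free algorithms up to a constant factor in the exponent.

It remains open whether $O(n)$ generations suffice when every mating chooses its own two cut points. It is also open whether a GA without niching can manage with $o(n^3)$ fitness evaluations.
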